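# Stationary and periodic schedules for several types of vehicles: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

Orlin's theorem on dynamic network flows implies that a daily timetable can be flown with the fewest airplanes by a schedule that repeats every day, provided that the airplanes are interchangeable. This paper determines how much of that conclusion survives with a fixed number $k\ge2$ of airplane types. Each type has its own admissible flights and its own deadheading times, and there is no limit on the amount of deadheading. In the worst case, daily repetition costs a factor of exactly $k$ in fleet size. A period of twice the longest transit time costs a factor of at most $2-1/k$. Every smaller constant factor can require a period exponential in a fixed power of the number of flights, even when no transit time exceeds two days.

The same two numbers divide the complexity of the problem. With transit times given in unary, the decision problem of approximating the minimum fleet within a constant factor $\rho$ is polynomial for $\rho\ge k$, NP-complete for $2-1/k\le\rho<k$, and PSPACE-complete for $1\le\rho<2-1/k$.

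*Key words:* Dynamic Network Flows, Vehicle Scheduling, Periodic Scheduling, Fleet Assignment, Hardness of Approximation.

## 1. Introduction

### *The model and problem formulation*

An airline must operate the same flights on each of the days $1,2,3,\ldots$ and wishes to own as few airplanes as possible. An airplane may be repositioned empty, or *deadheaded*, between flights. Orlin [17, 18] proved that nothing is lost by using a *stationary* schedule, one that is the same on every day, and that a best such schedule comes from a minimum-cost circulation. This is the principal application of his max-throughput min-cut theorem. It rests on the assumption, made in Section 5 of [18], that every route is open to every airplane.

We remove that assumption. There are $k$ types of airplanes, and each required or optional flight is open to some of the types. The time needed to get from one required flight to another may therefore depend on the type. We assume that this time is finite whenever both flights are open to the type, and that any number of airplanes may deadhead together. The type that operates a flight may change from day to day. The objective is to minimize the total number of airplanes.

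The standard daily fleet assignment model, as in Hane et al. [9], imposes stationarity from the outset. Gu et al. [8] proved NP-completeness results for that model. Orlin [16] showed that periodic versions of many NP-complete problems are PSPACE-complete, and Marathe et al. [13] showed that some periodic problems of this kind can nevertheless be approximated well. For a single fleet with maintenance constraints, Meunier, Parmentier and Tellache [14] studied whether daily repetition can destroy feasibility. To our knowledge, neither the worst-case cost of periodicity nor the approximability of the minimum fleet has been determined for several types.

### *The two thresholds*

Let $F$ be the set of daily flights and let $D$ be the longest transit time, in days. Table 1 summarizes the results for fixed $k\ge2$ and $\rho\ge1$. The *gap problem* is to distinguish timetables that can be flown with $K$ airplanes from those that need more than $\rho K$, with transit times given in unary.

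**Table 1.** Coming within a factor $\rho$ of the minimum fleet

| factor | period needed in the worst case | gap problem |
|---|---|---|
| $\rho\ge k$ | $1$ | polynomial |
| $2-1/k\le\rho<k$ | more than $1$, at most $2D$ | NP-complete |
| $1\le\rho<2-1/k$ | $2^{\lvert F\rvert^{\Omega(1)}}$, even for $D=2$ | PSPACE-complete |

For $k=1$ both thresholds equal $1$, which is Orlin's result. For two types and $D=2$, a schedule that repeats every second day always comes within a factor $3/2$ of the optimum, while a factor $1.49$ can require an exponentially long period.

The upper bounds are short and appear in Section 2, together with an example showing that stationarity can cost a factor arbitrarily close to $k$. The main results are the lower bounds of Sections 4 and 5. Both use a method of building timetables described in Section 3.

### *Related lower bounds*

The nearest antecedent of Section 4 is the theorem of Hirahara and Ohsaka [10] that set cover reconfiguration is PSPACE-hard to approximate within $2-o(1)$. This matches the factor $2$ that Ito et al. [12] obtain by holding two solutions at once. Our problem has no prescribed initial or final state, and its threshold is exact for each $k$. The proof uses Reed–Solomon codes [20] and pairwise independent hashing [2], and it needs no probabilistically checkable proofs.

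Section 5 uses biased long codes, following the work on hypergraph vertex cover by Dinur et al. [5] and, in the $k$-partite case, by Sachdeva and Saket [21]. Vertex cover in $k$-partite $k$-uniform hypergraphs can be approximated within $k/2$ by a theorem of Lovász (see [21]). We reach the larger factor $k$ because the same airplanes can be subjected to many tests in succession.

## 2. Stationary schedules and schedules of short period

### *Timetables, copies and antichains*

Write $[k]=\{1,\ldots,k\}$. A *timetable* consists of a finite set $F=F_1\cup\cdots\cup F_k$ of flights and, for each type $h$, nonnegative integer *transit times* $t_h(f,f')$ for $f,f'\in F_h$. These satisfy

$$t_h(f,f)\ge1,\qquad t_h(f,f'')\le t_h(f,f')+t_h(f',f''). \tag{2.1}$$

The flights in $F_h$ are those *open* to type $h$. In the network language of [18], $t_h(f,f')$ is the least transit time of a route for type $h$ that starts with $f$ and ends at the departure of $f'$. Let $D$ be the largest transit time.

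The *copy* $f^p$ is flight $f$ on day $p\ge1$. For $f,f'\in F_h$, an airplane of type $h$ can fly $f'^{\,p'}$ after $f^p$ if and only if $p'-p\ge t_h(f,f')$. We then write $f^p\prec_h f'^{\,p'}$. By (2.1) this is a strict partial order, and the itinerary of an airplane is a chain in it. For $k=1$ this is the periodic poset model of [17]. Note that *every antichain lies within $D$ consecutive days*.

A *schedule* $\sigma$ assigns to each copy $f^p$ a type to which $f$ is open. Let $w_h(\sigma)$ be the largest size of a $\prec_h$-antichain of copies assigned to $h$. By Dilworth's theorem [4], which holds for infinite orders of finite width, $w_h(\sigma)$ is also the least number of chains covering these copies. The *fleet* of $\sigma$ and the minimum fleet are thus

$$w(\sigma)=\sum_{h=1}^k w_h(\sigma),\qquad w^*=\min_\sigma w(\sigma).$$

A schedule has *period* $q$ if $\sigma(f^{p+q})=\sigma(f^p)$ for all $f$ and all sufficiently large $p$. It is *stationary* if it has period $1$. Only the types are required to repeat, so our lower bounds also apply when the connections or itineraries must repeat. The periodic schedules we construct repeat from day $1$.

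### *The cost of stationarity*

The first result combines the circulation of [18] with the threshold rounding of Hochbaum [11].

**Theorem 1.** *A stationary schedule with fleet at most $kw^*$ can be found in polynomial time.*

**Proof.** Let $y_h$ range over the nonnegative circulations in the complete directed graph on $F_h$, loops included. Let $z_h(f)=\sum_{f'}y_h(f,f')$ be the flow through $f$. Consider the linear program

$$\text{minimize }\sum_h\sum_{f,f'\in F_h}t_h(f,f')\,y_h(f,f')\quad\text{subject to}\quad\sum_{h:\,f\in F_h}z_h(f)\ge1\ \text{ for } f\in F. \tag{2.2}$$

We first show that its value is at most $w^*$. Partition the copies into $w^*$ chains according to an optimal schedule, and truncate the chains after day $P$. Let $y_h(f,f')$ be $1/P$ times the number of times a copy of $f'$ immediately follows a copy of $f$ in a truncated chain of type $h$. These numbers lie in $[0,1]$, and each chain contributes at most $1$ to the objective. Each conservation or covering constraint is violated by at most $w^*/P$. A limit point as $P\to\infty$ is therefore feasible and has value at most $w^*$.

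Now solve (2.2), and assign all copies of $f$ to a type $h$ with $z_h(f)\ge1/k$. The circulation $ky_h$ sends at least one unit through each flight assigned to $h$. By the integrality of minimum-cost circulations, some integral circulation of no greater cost does so too. Decompose it into simple cycles. A cycle has transit time $t\ge1$ by (2.1). Following it repeatedly in both directions, from each of the $t$ starting days modulo $t$, gives $t$ chains that cover all copies of its flights (compare Lemma 2 of [18]). Hence the fleet is at most $k$ times the value of (2.2). □

**Theorem 2.** *For every $k\ge2$ and $\varepsilon>0$ there is a timetable in which every stationary schedule has fleet greater than $(k-\varepsilon)w^*$.*

**Proof.** Choose positive integers $M$ and $D$, and put $g=M!$. Create one *session* for each vector $m$ of $k$ nonnegative integers with sum $M$, and let $J$ be the number of sessions. The flights of session $m$ are the tuples $(c_h)$, indexed by the types $h$ with $m_h>0$, in which $c_h\in[g/m_h]$. Such a flight is open to exactly these types, and $c_h$ is called its *$h$-track*.

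Order all flights linearly, one session after another. Put $t_h(f,f')=0$ if $f$ precedes $f'$ and the two flights either belong to different sessions or have the same $h$-track. Put $t_h(f,f')=D$ otherwise. The relation $t_h=0$ is transitive and irreflexive, so (2.1) holds.

Let $\sigma$ be stationary, and consider days on which it already repeats. In each session $m$, some type $h$ with $m_h>0$ operates a flight on every $h$-track. Otherwise we could choose an unused track for each type, and the resulting tuple would be a flight operated by no type. One such flight from each $h$-track, taken on each of $D$ consecutive days, gives an antichain of size $Dg/m_h$.

Put $\alpha_h=w_h(\sigma)/(Dg)$. We have shown that for every $m$ there is an $h$ with $m_h\alpha_h\ge1$. Taking $m_h=M$ shows that each $\alpha_h$ is positive. The nonnegative integers $b_h=\lceil1/\alpha_h\rceil-1$ satisfy $b_h\alpha_h<1$. Hence no session has $m\le b$, which means that $\sum_hb_h<M$. Thus $\sum_h1/\alpha_h<M+k$, and the Cauchy–Schwarz inequality gives

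$$w(\sigma)\ge Dg\,k^2/(M+k). \tag{2.3}$$

Next consider a schedule of period $M$ that gives the whole of session $m$ to type $h$ on $m_h$ days out of every $M$. Take an antichain of type $h$. If it contains a copy from one session on day $p$ and a copy from a later session on day $p'$, then $p'<p$. The intervals of days that the different sessions span in the antichain are therefore disjoint, and they contain at most $D$ days in all.

If the interval of session $m$ has $\ell$ days, at most $m_h(\ell/M+1)$ of them are given to type $h$. Each of these contributes at most $g/m_h$ copies, one per track. Summing over sessions and types gives

$$w^*\le kg\,(D/M+J). \tag{2.4}$$

The ratio of the bounds (2.3) and (2.4) is

$$k\cdot\frac{M}{M+k}\cdot\frac{D}{D+JM}.$$

It exceeds $k-\varepsilon$ if first $M$ and then $D$ is taken large enough. □

### *Schedules of short period*

One can repeat a piece of an optimal schedule if a second fleet takes over while the first is repositioned. In fact one type needs no second fleet. A similar saving of one color appears in a coloring theorem of Conley and Miller [3].

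**Theorem 3.** *For every integer $q\ge\max(1,2D-2)$ there is a schedule of period $q$ with fleet at most $(2-1/k)w^*$.*

**Proof.** Let $\sigma$ be optimal, and number the types so that $w_1(\sigma)\ge w^*/k$. For each integer $j$ let

$$J_j=\{jq+1,\ldots,jq+q+D-1\},$$

and put $\sigma_j(f^p)=\sigma(f^{p-jq})$ for $p\in J_j$. Define

$$\sigma'(f^p)=\max\{\sigma_j(f^p):\ p\in J_j\}.$$

This schedule has period $q$.

Any $D$ consecutive days lie within a single $J_j$. There $\sigma'$ uses type $1$ only where $\sigma_j$ does, so $w_1(\sigma')\le w_1(\sigma)$.

The first day of $J_{j+2}$ comes $q-D+2\ge D$ days after the last day of $J_j$. Thus any $D$ consecutive days meet at most two of the intervals. An antichain of type $h$ for $\sigma'$ is therefore a union of at most two translates of antichains of type $h$ for $\sigma$. It follows that $w(\sigma')\le2w^*-w_1(\sigma)\le(2-1/k)w^*$. □

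## 3. Squadrons, posts and demands

The remaining lower bounds are easier to describe in terms of groups of airplanes that must choose where to be. We measure time in days, so that day $p$ is the real interval $(p,p+1)$. A *plan* consists of the following finite data.

(i) There is a set of *squadrons*, each having a type.

(ii) Each squadron has a set of *stages*. A stage is an open interval $I$ of length less than $1$, and its *occurrences* are the intervals $I+p$ for integer $p$. All occurrences of the stages of one squadron are pairwise disjoint.

(iii) Each stage has its own set of *posts*, and each post has a positive integer *weight*.

(iv) There is a set of *demands*. A demand is a nonempty set of posts whose squadrons have pairwise different types. It comes with a time $\tau\in(0,1)$ that lies in an occurrence of the stage of each of its posts. On day $p$ the demand refers to the occurrences that contain $p+\tau$.

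Informally, on each day every demand must have one of its posts occupied, and the weight of a post is the number of airplanes needed to occupy it.

### *The timetable of a plan*

Give each post as many *tracks* as its weight. For each demand, and each way of choosing one track from each of its posts, create a flight. The flight is open to the types that appear in the demand. For each such type it has a well-defined squadron, post and track. Give the flights distinct times $\tau_f\in(0,1)$, each close enough to the time of its demand to lie in the same occurrences. The copy $f^p$ takes place at time $p+\tau_f$.

For $f,f'\in F_h$, declare $f^p\prec_hf'^{\,p'}$ if the first copy takes place earlier than the second and at least one of the following holds:

(a) $p'-p\ge2$;

(b) the copies have the same squadron of type $h$, and they either lie in different occurrences of that squadron's stages or have the same track of type $h$.

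This relation is transitive. If either of two successive steps satisfies (a), so does their composition. If both satisfy (b) and the first and last copies lie in one occurrence, then the middle copy lies there too, and all three have the same track.

The relation is also invariant under shifts by whole days, and $f^p\prec_hf^{p+1}$. It is therefore given by transit times $t_h(f,f')\in\{0,1,2\}$ that satisfy (2.1).

A *window* $W$ is a single day or two consecutive days. Fix a schedule and an occurrence of a stage of a squadron of type $h$. A post is *filled during $W$* in this occurrence if each of its tracks carries a copy that lies in the occurrence, falls on a day of $W$, and is assigned to type $h$. The *load* of a squadron during $W$ is the largest total weight of its posts that are filled during $W$ in any one occurrence.

These notions depend only on the types assigned on the days of $W$. When $W$ is enlarged, filled posts remain filled and loads do not decrease.

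**Lemma 4.** *The timetable of a plan has the following properties.*

(1) *For every schedule, day $p$ and demand, some post of the demand is filled during $\{p\}$ in the occurrence to which the demand refers.*

(2) *For every schedule $\sigma$ and window $W$, the loads of all squadrons sum to at most $w(\sigma)$.*

(3) *Suppose that posts of total weight at most $g$ are selected in each occurrence, so that on every day every demand has a selected post. Then some schedule has fleet at most $g$ times the number of squadrons. If the selection repeats daily, this schedule can be taken stationary.*

**Proof.** (1) Otherwise each post of the demand has a track on which its type operates nothing in that occurrence on day $p$. The flight formed from these tracks would then have no type on day $p$.

(2) For each squadron of type $h$, take an occurrence that attains its load. From each track of each post filled there, take one copy that witnesses this. The chosen copies are distinct, and no two satisfy (a) or (b). They form an antichain, so there are at most $w_h(\sigma)$ of them.

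(3) Assign each copy to the type of a selected post of its demand. In each occurrence, number the tracks of the selected posts with distinct elements of $[g]$. For a given squadron and $i\in[g]$, the copies assigned to it on tracks numbered $i$ form a chain by (b). A selection that repeats daily allows the same assignment on every day. □

A *roll call of weight $g$* is a stage lying within a day that has a single post of weight $g$, together with the demand consisting of that post alone. By Lemma 4(1), it forces the load of its squadron to be at least $g$ in every window.

## 4. Timetables that require an exponential period

We now construct timetables in which every schedule that beats the factor $2-1/k$ by a given margin must carry out a prescribed computation.

Let $\varphi$ be a partial map from $\{0,1\}^n$ to itself. It is given by a Boolean circuit that reports whether $\varphi(x)$ is defined and, if so, its value. An *infinite orbit* is a sequence $x_1,x_2,\ldots$ with $x_{p+1}=\varphi(x_p)$ for all $p$; repetitions are allowed.

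**Theorem 5.** *Let $k\ge2$ and $0<\varepsilon<1$ be fixed. From the circuit for $\varphi$ one can construct in polynomial time an integer $K$ and a timetable with $k$ types and transit times in $\{0,1,2\}$ such that the following hold.*

(1) *If $\varphi$ has an infinite orbit, then $w^*\le K$.*

(2) *Every schedule $\sigma$ with $w(\sigma)\le(2-1/k-\varepsilon)K$ determines an infinite orbit $y_1,y_2,\ldots$ of $\varphi$. Here $y_p$ is obtained from the types assigned on day $p$ by a rule that does not depend on $p$.*

The squadrons will be divided into wings, each of which stores an encoding of the current string. Once a day each wing gives up its own encoding and checks those of all the others. Extra airplanes can defeat most of the wings, and which wings are defeated may change over time. We show that at least three wings work correctly in every window, and that three are enough.

### *The construction*

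We may assume that $\varepsilon$ is rational. Put $\delta=\varepsilon/2$ and $R=\lceil8/\varepsilon\rceil$, and let $L$ be the least prime with $L\ge2n/\delta$. Regard $x\in\{0,1\}^n$ as the coefficient vector of a polynomial of degree less than $n$ over $\mathbb Z_L$. Write $x(r)$ for its value at $r$.

The usual translation of circuits into clauses gives a formula $\Phi$ of polynomial size, with three literals per clause and repeated literals allowed, that has the following properties. Its variables include the bits of $x$ and variables $u_{r,e}$, $v_{r,e}$ for $r,e\in\mathbb Z_L$. A string $x$ extends to a satisfying assignment if and only if $\varphi(x)$ is defined. In every satisfying assignment,

$$u_{r,e}\text{ is true}\iff x(r)=e,\qquad v_{r,e}\text{ is true}\iff\varphi(x)(r)=e. \tag{4.1}$$

List all the variables as $z_0,\ldots,z_{m-1}$. Let $N$ be the least prime that exceeds both $L$ and $2km^2/\delta$.

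There is a squadron $(i,h,j)$ of type $h$ for each $i\in[R]$, $h\in[k]$ and $j\in\{0,\ldots,N-1\}$. The squadrons with first index $i$ form *wing* $i$. Put $K=2RkN$, which allows two airplanes per squadron.

The part $((i-1)/R,\,i/R)$ of each day is the *turn* of wing $i$. Between its turns, each squadron of the wing has a single *memory stage* $(i/R,\,1+(i-1)/R)$. This stage has $L$ posts of weight $2$, named by the elements of $\mathbb Z_L$. The occurrences of the memory stages of wing $i$ that follow its turn on day $p$ together form *memory $(i,p)$*. We also allow $p=0$. During turn $i$ of day $p$, a wing $i'<i$ is thus in memory $(i',p)$, and a wing $i'>i$ is in memory $(i',p-1)$.

The turn of wing $i$ starts with a roll call of weight $2$ for each of its squadrons. The rest of the turn is divided into *sessions*, one for each triple $(a,b,c)\in\mathbb Z_N\times\mathbb Z_N\times[k]$. In session $(a,b,c)$, squadron $(i,h,j)$ *holds* the variable $z_{\eta(j)}$, where

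$$\eta(j)=\big((aj+b)\bmod N\big)\bmod m.$$

This means that it has a stage with two *literal posts* of weight $2$, named $z_{\eta(j)}$ and $\neg z_{\eta(j)}$. The stage lasts for the whole session if $h\ne c$, and for the first half of the session if $h=c$.

The first half of the session has the following demands. All literal posts mentioned belong to this session.

**(A)** *Agreement.* For each variable $z$, any two posts named $z$ and $\neg z$ that have different types form a demand.

**(B)** *Clauses.* For each clause $\ell_1\vee\ell_2\vee\ell_3$ of $\Phi$, any three posts named $\ell_1,\ell_2,\ell_3$ that have three different types form a demand.

**(C)** *Memory.* Let $(i',h',j')$ be a squadron with $i'\ne i$, let $r=j'\bmod L$, and let $e\in\mathbb Z_L$. The memory post $e$ of this squadron forms a demand with each literal post of type other than $h'$ that is named $\neg u_{r,e}$ if $i'>i$, or $\neg v_{r,e}$ if $i'<i$.

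The second half of the session checks the clauses in a way that needs only two types.

**(D)** *Clauses checked by type $c$.* Take a clause $\ell_1\vee\ell_2\vee\ell_3$ and posts $P_1,P_2,P_3$, not necessarily distinct, that are named $\ell_1,\ell_2,\ell_3$ and have types other than $c$. For each such choice, each squadron of type $c$ in wing $i$ has a separate stage in the second half of the session. The stage has three posts $T_1,T_2,T_3$ of weight $1$, and the demands are $\{T_s,P_s\}$ for $s=1,2,3$.

The plan has polynomial size. Each demand yields at most eight flights, so its timetable can be constructed in polynomial time.

**Proof of (1) of Theorem 5.** Let $x_1,x_2,\ldots$ be an infinite orbit. Select every roll call post. In memory $(i,p)$, for $p\ge0$, let squadron $(i,h,j)$ select the post $x_{p+1}(j\bmod L)$. On day $p$, extend $x_p$ to a satisfying assignment of $\Phi$ and select all literal posts that it makes true. In each stage of kind (D), select $T_s$ when $\ell_s$ is false; this selects at most two posts.

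The demands (A), (B) and (D) are met directly, and the demands (C) are met by (4.1). Lemma 4(3) applies with $g=2$. □

### *Sound wings*

Fix a schedule $\sigma$ with

$$w(\sigma)\le(2-1/k-\varepsilon)K=(4k-2-2\varepsilon k)NR. \tag{4.2}$$

The following terms refer to a window $W$. Every load is at least $2$. A squadron is *good* if its load is at most $3$, so that it never fills two posts of weight $2$ in one occurrence. A type is *live* in a wing if the wing has at least $\delta N$ good squadrons of that type. A wing is *sound* if its loads sum to at most $(4k-2-\varepsilon k)N$.

**Lemma 6.** *For every window, at least three wings are sound. A sound wing either has at least three live types, or has exactly two live types and a squadron of load $2$ that belongs to one of them.*

**Proof.** If at most two wings were sound, the total load would exceed

$$(R-2)(4k-2-\varepsilon k)N\ \ge\ (4k-2-\varepsilon k)NR-8kN\ \ge\ (4k-2-2\varepsilon k)NR.$$

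This contradicts (4.2) and Lemma 4(2).

Within a wing, every type has total load at least $2N$. A type that is not live has total load at least $4N-2\delta N=(4-\varepsilon)N$. If at most one type is live, the load of the wing is therefore at least

$$2N+(k-1)(4-\varepsilon)N=\big(4k-2-\varepsilon(k-1)\big)N.$$

If exactly two types are live and neither has a squadron of load $2$, the load is at least

$$6N+(k-2)(4-\varepsilon)N=\big(4k-2-\varepsilon(k-2)\big)N.$$

In neither case is the wing sound. □

We say that a memory of wing $i$ *shows* the string $x$ during $W$ if, in that memory, every squadron $(i,h,j)$ has the post $x(j\bmod L)$ filled during $W$.

**Lemma 7.** *If a wing is sound for $W$, then each of its memories shows at most one string during $W$.*

**Proof.** The wing has a live type. Each residue modulo $L$ is taken by at most $\lceil N/L\rceil\le2N/L$ of the indices $j$. The good squadrons of the live type therefore represent at least $\delta L/2\ge n$ residues. Two strings that are both shown must agree, as polynomials, at each of these residues. Their degrees are less than $n$, so they are equal. □

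**Lemma 8.** *Suppose that wing $i$ is sound for $\{p\}$. Then there is a string $x$ in the domain of $\varphi$ such that, during $\{p\}$, memory $(i',p-1)$ shows $x$ for every $i'>i$, and memory $(i',p)$ shows $\varphi(x)$ for every $i'<i$.*

**Proof.** We first choose a session. For uniformly random $a,b$, the values $\eta(j)$ are pairwise independent. Each equals any given index with probability at least $\lfloor N/m\rfloor/N\ge1/(2m)$. Fix a live type and a variable, and let $X$ count the good squadrons of that type in wing $i$ that hold the variable. Then $\mathrm EX\ge\delta N/(2m)$ and $\operatorname{Var}X\le\mathrm EX$. Chebyshev's inequality gives

$$\Pr(X=0)\le2m/(\delta N).$$

There are at most $km$ such pairs, and $2km^2/(\delta N)<1$. We may therefore fix $a,b$ so that every variable is held by a good squadron of every live type.

If exactly two types are live, let $c$ be a live type with a squadron of load $2$, as provided by Lemma 6. Otherwise choose $c$ arbitrarily. Consider session $(a,b,c)$ of turn $i$ on day $p$. By Lemma 4(1), each of its demands has a filled post.

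Take two good squadrons of different types that hold the same variable. There are two disjoint demands of kind (A) between them, and each squadron fills at most one of its two posts. Hence each fills exactly one, and the two filled posts have the same name. At least two types are live, so two good squadrons of the same type can be compared through a good squadron of another type. Thus all good squadrons that hold a variable agree. This defines a truth assignment, and a literal post of a good squadron is filled if and only if its literal is true.

We claim that the assignment satisfies every clause. If three types are live, apply (B) to posts of good squadrons of these types. If exactly two are live, take $P_1,P_2,P_3$ from good squadrons of the live type other than $c$. Apply (D) to a squadron of type $c$ with load $2$. That squadron leaves some $T_s$ unfilled, so $P_s$ is filled and $\ell_s$ is true.

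Let $x$ be the string given by this satisfying assignment. Consider any squadron $(i',h',j')$ with $i'>i$, and put $r=j'\bmod L$ and $e=x(r)$. Some good squadron of wing $i$, of a live type other than $h'$, holds $u_{r,e}$. By (4.1) its post $\neg u_{r,e}$ is not filled. Demand (C) then forces the memory post $e$ of $(i',h',j')$ to be filled. Hence memory $(i',p-1)$ shows $x$. The same argument with $v_{r,e}$ and $e=\varphi(x)(r)$ applies to $i'<i$. □

**Proof of (2) of Theorem 5.** For each wing $i$ that is sound for $\{p\}$, let $x_{p,i}$ be the lexicographically first string with the properties in Lemma 8.

Let $i<i'$ be consecutive members of the set of wings sound for $\{p\}$. By Lemma 6 there is a third such wing $i''$, and either $i''<i$ or $i''>i'$. In the first case memory $(i'',p)$ shows both $\varphi(x_{p,i})$ and $\varphi(x_{p,i'})$. In the second case memory $(i'',p-1)$ shows both $x_{p,i}$ and $x_{p,i'}$. In either case Lemma 7 gives $\varphi(x_{p,i})=\varphi(x_{p,i'})$. Hence $\varphi(x_{p,i})$ has the same value for all wings sound for $\{p\}$. Call it $y_p$. It is determined by the types assigned on day $p$, in the same way for every $p$.

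Now take three wings $i_1<i_2<i_3$ that are sound for the window $\{p,p+1\}$. They are also sound for each of the two days. Memory $(i_2,p)$ shows $\varphi(x_{p,i_3})=y_p$ during $\{p\}$, and it shows $x_{p+1,i_1}$ during $\{p+1\}$. It therefore shows both strings during $\{p,p+1\}$, and they are equal by Lemma 7. Consequently $\varphi(y_p)$ is defined and equals $y_{p+1}$. □

### *Two consequences*

**Theorem 9.** *Fix $k\ge2$ and $1\le\rho<2-1/k$, and consider timetables with $k$ types and transit times in $\{0,1,2\}$.*

(1) (*Long periods*) *For every $n$ there is such a timetable, with a number of flights polynomial in $n$, in which every period of every schedule with fleet at most $\rho w^*$ is a multiple of $2^n$.*

(2) (*Hardness*) *It is PSPACE-hard to distinguish $w^*\le K$ from $w^*>\rho K$.*

**Proof.** Choose $0<\varepsilon<1$ with $\rho\le2-1/k-\varepsilon$.

(1) Apply Theorem 5 to $\varphi(x)=x+1\bmod2^n$. Then $w^*\le K$, so part (2) of that theorem applies to any schedule with fleet at most $\rho w^*$. If the schedule has period $q$, then $y_{p+q}=y_p$ for large $p$. Hence $2^n$ divides $q$.

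(2) Take a deterministic machine that uses polynomial space, together with an input. Encode its configurations by $d$ bits, and let halting configurations and invalid encodings be their own successors. Let $x=(s,C)$ consist of a $d$-bit counter and a configuration. If $s<2^d-1$, let $\varphi$ increase $s$ by one and advance $C$ by one step. If $s=2^d-1$ and $C$ is accepting, let $\varphi(x)=(0,C_0)$, where $C_0$ is the initial configuration. Otherwise leave $\varphi(x)$ undefined.

Every infinite orbit passes through $(0,C_0)$ and reaches an accepting configuration $2^d-1$ steps later. Conversely, an accepting computation takes fewer than $2^d$ steps and so yields an infinite orbit. Thus $\varphi$ has an infinite orbit if and only if the machine accepts, and Theorem 5 completes the reduction. □

## 5. The hardness of improving on the factor $k$

Theorem 3 shows that schedules within a factor $2-1/k$ have short descriptions when $D$ is small. We now show that it is nevertheless NP-hard to achieve any constant factor below $k$.

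**Theorem 10.** *Fix $k\ge2$ and $0<\varepsilon<1$. For timetables with $k$ types and transit times in $\{0,1,2\}$, it is NP-hard to distinguish the case that some stationary schedule has fleet at most $K$ from the case that $w^*>(k-\varepsilon)K$.*

We reduce from the following problem.

*Label cover.* We are given a bipartite graph with sides $U$ and $V$, in which all vertices on the same side have the same positive degree. We are also given a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge $uv$. A labeling of the vertices by elements of $\Sigma$ *satisfies* the edge $uv$ if $\pi_{uv}$ sends the label of $v$ to the label of $u$.

For every $\gamma>0$ there is a fixed finite $\Sigma$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which no labeling satisfies more than a fraction $\gamma$ of them. This is a consequence of the PCP theorem [1] and the parallel repetition theorem [19]; see Feige [6] for the regularity of the graph.

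### *The construction*

Put

$$M=\lceil3k^3/\varepsilon\rceil,\qquad r=2k^2M^3,\qquad\beta=\frac{\varepsilon}{k^2M^k},\qquad\gamma=\frac{\beta^r}{2r^4},$$

and take a label cover instance for this $\gamma$. Let $g$ be a fixed multiple of $M!\,M^{|\Sigma|}$ that exceeds $(M+1)r2^{|\Sigma|}$. All these numbers are constants.

A *star* is a vertex $u\in U$ together with a sequence $v_1,\ldots,v_r$ of its neighbors, repetitions allowed. A tuple $(a_1,\ldots,a_r)\in\Sigma^r$ is *consistent* for the star if all the labels $\pi_{uv_j}(a_j)$ are equal. A *test* for the star is a function $\kappa$, defined on the pairs $(j,Z)$ with $j\in[r]$ and $Z\subseteq\Sigma$ and taking values in $\{0,\ldots,gM\}$, such that

$$\sum_{j=1}^r\ \sum_{Z\ni a_j}\kappa(j,Z)\le g\quad\text{for every consistent tuple.} \tag{5.1}$$

There is a squadron $(v,h)$ of type $h$ for each $v\in V$ and $h\in[k]$. Put $K=gk|V|$. The day begins with a roll call of weight $g$ for each squadron. The rest of the day is divided into sessions, one for each vector $m$ of $k$ positive integers with sum $M$. For session $m$, fix a partition of $[M]$ into sets $I_1,\ldots,I_k$ with $|I_h|=m_h$.

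For $h<k$, squadron $(v,h)$ has one stage that lasts throughout the session. Its posts are named by the functions $\chi:\Sigma\to[M]$, and each has weight $g/(m_hM^{|\Sigma|-1})$. We say that a tuple $(\chi_1,\ldots,\chi_{k-1})$ of such functions *leaves* the set

$$Z=\{a\in\Sigma:\ \chi_h(a)\notin I_h\text{ for all }h<k\}.$$

Each squadron of type $k$ has a separate stage within the session for every star and every test $\kappa$ of that star. The stage has a post $(j,Z)$ of weight $\kappa(j,Z)$ whenever this number is positive. For each such post and each tuple $(\chi_1,\ldots,\chi_{k-1})$ that leaves $Z$, there is a demand. It consists of the post $(j,Z)$ and, for each $h<k$, the post $\chi_h$ of squadron $(v_j,h)$.

There are polynomially many stars, and the weights and the number of tests per star are bounded by constants. The timetable can therefore be constructed in polynomial time.

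Suppose that some labeling satisfies all edges, and let $a_v$ be the label of $v$. Select all roll call posts. For $h<k$, let $(v,h)$ select the posts $\chi$ with $\chi(a_v)\in I_h$; their total weight is $g$. In each test, select the posts $(j,Z)$ with $a_{v_j}\in Z$; their total weight is at most $g$ by (5.1). Every demand is met, since $a_{v_j}\notin Z$ means that $\chi_h(a_{v_j})\in I_h$ for some $h<k$. By Lemma 4(3), some stationary schedule has fleet at most $K$.

### *Recovering a labeling*

Suppose now that some schedule has fleet at most $(k-\varepsilon)K$. We consider only day $1$. Write the load of $(v,h)$ as $g\alpha_{vh}$, so that $\alpha_{vh}\ge1$.

By Lemma 4(2), the average over $v$ of $\sum_h\alpha_{vh}$ is at most $k^2-\varepsilon k$. By Markov's inequality, at least a fraction $\varepsilon/k^2$ of the vertices $v$ satisfy $\sum_h\alpha_{vh}\le k^2-\varepsilon$. For such a vertex, the Cauchy–Schwarz inequality gives $\sum_h1/\alpha_{vh}\ge1+\varepsilon/k^2$. The integers $b_h=\lfloor M/\alpha_{vh}\rfloor-2$ then satisfy

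$$b_h\ge M/k^2-3\ge1,\qquad\sum_hb_h\ge M+M\varepsilon/k^2-3k\ge M.$$

Hence some session $m$ has $m\le b$. There are at most $M^k$ sessions. We can thus fix one session $m$ and a set $V'\subseteq V$ with $|V'|\ge\beta|V|$ such that

$$\alpha_{vh}\le M/(m_h+2)\quad\text{for all }v\in V'\text{ and }h\in[k]. \tag{5.2}$$

For $v\in V'$ and $h<k$, let $B_{vh}$ be the set of posts of $(v,h)$ that are not filled in this session. The posts of the stage have total weight $gM/m_h$. By (5.2), at most a fraction $m_h/(m_h+2)$ of them are filled. Therefore $B_{vh}$ contains at least a fraction $1/M$ of all the functions $\chi$.

Call $Z\subseteq\Sigma$ *forced* for $v$ if it is left by a tuple in $B_{v1}\times\cdots\times B_{v,k-1}$. Put $\theta=(m_k+1)/M$. Let $Q_v$ be the set of probability distributions $\nu$ on $\Sigma$ such that $\nu(Z)\ge\theta$ for every $Z$ that is forced for $v$. This set is compact and convex. Write $\|\nu\|^2=\sum_a\nu(a)^2$.

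**Lemma 11.** *If $v\in V'$ and $\nu\in Q_v$, then $\|\nu\|^2\ge2/r$.*

**Proof.** Let $\chi:\Sigma\to[M]$ be uniformly random. For $h<k$ put

$$d_h=\min_{\chi'\in B_{vh}}\nu\{a:\chi(a)\ne\chi'(a)\}.$$

Changing $\chi(a)$ changes $d_h$ by at most $\nu(a)$. Revealing the coordinates one at a time therefore expresses $d_h-\mathrm Ed_h$ as a sum of orthogonal martingale differences, bounded in absolute value by the numbers $\nu(a)$. Hence $\operatorname{Var}d_h\le\|\nu\|^2$. On the other hand, $d_h=0$ with probability at least $1/M$, so $\operatorname{Var}d_h\ge(\mathrm Ed_h)^2/M$. It follows that $\mathrm Ed_h\le\sqrt M\,\|\nu\|$.

Let $\chi_h\in B_{vh}$ attain $d_h$, and let $Z$ be the forced set left by $(\chi_1,\ldots,\chi_{k-1})$. If $a\in Z$ and $\chi(a)\in I_h$ with $h<k$, then $\chi(a)\ne\chi_h(a)$. Consequently

$$\theta\le\nu(Z)\le\nu\{a:\chi(a)\in I_k\}+\sum_{h<k}d_h.$$

Taking expectations gives $1/M\le k\sqrt M\,\|\nu\|$. Thus $\|\nu\|^2\ge1/(k^2M^3)=2/r$. □

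**Lemma 12.** *For every star with $v_1,\ldots,v_r\in V'$, there is a probability distribution on its consistent tuples whose $j$th marginal belongs to $Q_{v_j}$ for every $j$.*

**Proof.** Suppose not. By the minimax theorem, there is a probability distribution $\lambda$ on the pairs $(j,Z)$ with $Z$ forced for $v_j$ such that

$$\sum_j\sum_{Z\ni a_j}\lambda(j,Z)\le\theta\quad\text{for every consistent tuple.}$$

If there is no consistent tuple, any such distribution $\lambda$ will do. Forced pairs exist because the sets $B_{vh}$ are nonempty.

Extend $\lambda$ by zero and put $\kappa=\lfloor g\lambda/\theta\rfloor$. This is a test. Consider its stage in session $m$ for squadron $(v_1,k)$. Each post $(j,Z)$ of the stage belongs to a demand whose other posts are all unfilled, because $Z$ is forced for $v_j$. By Lemma 4(1), every post of the stage is filled. The load of the squadron is therefore at least

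$$\frac{gM}{m_k+1}-r2^{|\Sigma|}\ >\ \frac{gM}{m_k+1}-\frac g{M+1}\ \ge\ \frac{gM}{m_k+2},$$

where the last inequality uses $m_k\le M-1$. This contradicts (5.2). □

**Proof of Theorem 10.** It remains to find a labeling that satisfies more than a fraction $\gamma$ of the edges.

For $v\in V'$, Lemma 12 applied to a star with $v_1=\cdots=v_r=v$ shows that $Q_v$ is nonempty. Let $\nu_v$ be its point of least norm. By convexity and Lemma 11,

$$\sum_a\nu(a)\nu_v(a)\ge\|\nu_v\|^2\ge2/r\quad\text{for all }\nu\in Q_v. \tag{5.3}$$

Put $\Lambda_v=\{a:\nu_v(a)\ge1/r\}$, so that $|\Lambda_v|\le r$. For $v\notin V'$ put $\Lambda_v=\emptyset$.

Consider a star with all $v_j\in V'$. Under the distribution of Lemma 12, the sum $\sum_j\nu_{v_j}(a_j)$ has expectation at least $2$ by (5.3). Some consistent tuple therefore has sum at least $2$. Each term is at most $1$, so at least two terms are $1/r$ or more. Thus there are indices $j\ne j'$ with

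$$\pi_{uv_j}(\Lambda_{v_j})\cap\pi_{uv_{j'}}(\Lambda_{v_{j'}})\ne\emptyset. \tag{5.4}$$

Choose $u$ uniformly, and choose $v_1,\ldots,v_r$ independently and uniformly among its neighbors. By regularity and Jensen's inequality, all the $v_j$ lie in $V'$ with probability at least $\beta^r$. By symmetry, (5.4) holds for $(j,j')=(1,2)$ with probability at least $\beta^r/r^2$.

Now give each $v$ a uniformly random label from $\Lambda_v$. Independently, let each $u$ choose a uniformly random neighbor $v'$ and a uniformly random $a\in\Lambda_{v'}$, and take the label $\pi_{uv'}(a)$. Use an arbitrary label whenever a list is empty. The expected fraction of satisfied edges is at least $\beta^r/r^4>\gamma$, as required. □

## 6. The complexity of approximating the minimum fleet

Recall that the gap problem with factor $\rho$ is to distinguish $w^*\le K$ from $w^*>\rho K$. It belongs to a complexity class if some language in that class contains all instances of the first kind and none of the second.

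**Theorem 13.** *Fix $k\ge2$ and $\rho\ge1$, and let the transit times be given in unary. The gap problem with factor $\rho$ is*

(1) *solvable in polynomial time if $\rho\ge k$;*

(2) *NP-complete if $2-1/k\le\rho<k$;*

(3) *PSPACE-complete if $\rho<2-1/k$.*

*Both hardness results hold with transit times in $\{0,1,2\}$.*

**Proof.** (1) Accept if the value of (2.2) is at most $K$. By the proof of Theorem 1, that value lies between $w^*/k$ and $w^*$.

(2) Hardness is Theorem 10. For membership, guess a schedule that repeats every $2D$ days from day $1$, and accept if its fleet is at most $(2-1/k)K$. Every antichain of this schedule has a translate within the first $3D$ days, so the fleet can be computed by bipartite matching [7]. If $w^*\le K$, Theorem 3 provides a successful guess. If $w^*>\rho K$, there is none.

(3) Hardness is Theorem 9. For membership, guess nonnegative integers $n_1,\ldots,n_k$ with sum at most $K$. Form a directed graph whose nodes are the assignments of types on $D$ consecutive days in which every antichain of type $h$ has size at most $n_h$. Draw an arc from one node to another when the last $D-1$ days of the first agree with the first $D-1$ days of the second.

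A schedule with $w_h\le n_h$ for all $h$ corresponds to an infinite walk in this graph. One exists if and only if the graph has a directed cycle. A cycle can be guessed one node at a time in polynomial space, and Savitch's theorem [22] removes the nondeterminism. □

All our lower bounds use deadheading times that depend on the type. We leave open where the thresholds lie when the types share the same transit times and differ only in the required flights open to them.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems", *Journal of the ACM* 45 (1998) 501–555.

[2] J.L. Carter and M.N. Wegman, "Universal classes of hash functions", *Journal of Computer and System Sciences* 18 (1979) 143–154.

[3] C.T. Conley and B.D. Miller, "A bound on measurable chromatic numbers of locally finite Borel graphs", *Mathematical Research Letters* 23 (2016) 1633–1644.

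[4] R.P. Dilworth, "A decomposition theorem for partially ordered sets", *Annals of Mathematics* 51 (1950) 161–166.

[5] I. Dinur, V. Guruswami, S. Khot and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover", *SIAM Journal on Computing* 34 (2005) 1129–1146.

[6] U. Feige, "A threshold of ln n for approximating set cover", *Journal of the ACM* 45 (1998) 634–652.

[7] L.R. Ford and D.R. Fulkerson, *Flows in networks* (Princeton University Press, Princeton, NJ, 1962).

[8] Z. Gu, E.L. Johnson, G.L. Nemhauser and Y. Wang, "Some properties of the fleet assignment problem", *Operations Research Letters* 15 (1994) 59–71.

[9] C.A. Hane, C. Barnhart, E.L. Johnson, R.E. Marsten, G.L. Nemhauser and G. Sigismondi, "The fleet assignment problem: solving a large-scale integer program", *Mathematical Programming* 70 (1995) 211–232.

[10] S. Hirahara and N. Ohsaka, "Optimal PSPACE-hardness of approximating set cover reconfiguration", in: *Proceedings of ICALP 2024*, LIPIcs 297, Article 85.

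[11] D.S. Hochbaum, "Approximation algorithms for the set covering and vertex cover problems", *SIAM Journal on Computing* 11 (1982) 555–556.

[12] T. Ito, E.D. Demaine, N.J.A. Harvey, C.H. Papadimitriou, M. Sideri, R. Uehara and Y. Uno, "On the complexity of reconfiguration problems", *Theoretical Computer Science* 412 (2011) 1054–1065.

[13] M.V. Marathe, H.B. Hunt III, R.E. Stearns and V. Radhakrishnan, "Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems", *SIAM Journal on Computing* 27 (1998) 1237–1261.

[14] F. Meunier, A. Parmentier and N.E.H. Tellache, "Aircraft routing: periodicity and complexity", arXiv:2508.05532 (2025).

[16] J.B. Orlin, "The complexity of dynamic languages and dynamic optimization problems", in: *Proceedings of the 13th ACM Symposium on Theory of Computing* (1981) pp. 218–227.

[17] J.B. Orlin, "Minimizing the number of vehicles to meet a fixed periodic schedule: an application of periodic posets", *Operations Research* 30 (1982) 760–776.

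[18] J.B. Orlin, "Maximum-throughput dynamic network flows", *Mathematical Programming* 27 (1983) 214–231.

[19] R. Raz, "A parallel repetition theorem", *SIAM Journal on Computing* 27 (1998) 763–803.

[20] I.S. Reed and G. Solomon, "Polynomial codes over certain finite fields", *Journal of the Society for Industrial and Applied Mathematics* 8 (1960) 300–304.

[21] S. Sachdeva and R. Saket, "Nearly optimal NP-hardness of vertex cover on k-uniform k-partite hypergraphs", arXiv:1105.4175 (2011).

[22] W.J. Savitch, "Relationships between nondeterministic and deterministic tape complexities", *Journal of Computer and System Sciences* 4 (1970) 177–192.
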